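# A Latched Adaptive Resonance Architecture with Exact Search Order and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system of differential equations with a Lipschitz right-hand side is presented that realizes the ART1 model without external control. On every sequence of binary patterns separated by rest periods of a fixed minimum length, the network activates and resets categories only in the order prescribed by ART1, and its weights lie exactly on the ART1 learning trajectories. No separation of time scales and no minimum gap between bottom-up inputs is required. If the inputs being compared are distinct and no top-down weight being read is exactly critical, each step of the search ends in time $O(1+\log(1/\gamma))$, where $\gamma$ is the margin of that step. In the worst case, no error-free Lipschitz network has a better order of dependence on $\gamma$. With fixed biases and a fixed, sufficiently long presentation time, the network reproduces fast learning ART1, ties included, on every infinite sequence. These results strengthen the equivalence theorem of Heileman, Georgiopoulos, and Abdallah by modifying their network. We also show that their original equations cannot give the same guarantees.

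## I. INTRODUCTION

The ART1 neural network of Carpenter and Grossberg [1] classifies a binary pattern by testing stored categories one after another, and then adapting the first one that matches. In [1], several of the mechanisms that control this search are described only in words. Heileman, Georgiopoulos, and Abdallah [2] supplied equations for them, obtaining the *augmented* ART1 network (AART1-NN). Their main result [2, Statement 2] is that, under seventeen parameter constraints, the AART1-NN passes through the same sequence of events as ART1 during a pattern presentation.

That result has three restrictions. First, short term memory (STM) must be much faster than long term memory (LTM), and the LTM traces are then treated as constant during the search. Second, consecutive bottom-up inputs must be separated by a fixed ratio (constraint CON14). The authors note that this can hardly be verified under slow learning. Third, all activities must be zero when a pattern arrives, although a rest period achieves this only in the limit.

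Here we remove all three restrictions by changing the STM equations and gating the LTM equations. We call the resulting model the *latched* ART1 network (LART1-NN). Its vector field is Lipschitz, so its trajectories are unique. Provided that patterns are separated by short rest periods, it never makes a decision that ART1 would not make, and nothing is learned by a category that is reset. It completes the search whenever the decision margins are positive and the pattern is held long enough. We prove that some change to the AART1-NN is necessary for this. We also prove that the positive margins, and the logarithmic delay near a tie, cannot be avoided by a Lipschitz network.

The closest later work known to us is Exact ART, due to Raijmakers and Molenaar [3] and simplified in [4]. It is a complete differential equation model based on ART2. Its design principles are proved, and its classifications are examined by simulation. The ART3 model [5] implements search through transmitter dynamics, and other variants are surveyed in [6]. We know of no exact equivalence theorem in this literature that covers slow learning with arbitrarily small margins. Continuous-time systems can also simulate automata and binary networks in general [7], [8]. Such results apply to discrete-state descriptions, whereas the traces in slow learning vary continuously and are compared with no prior bound on the precision needed.

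Several of our ingredients are borrowed. Completion signals, and the policy of delaying a close decision, come from self-timed circuit design [9]. The impossibility of deciding in bounded time is the metastability principle of Marino [10] and Lamport [11]. Near threshold, our basic node resembles the absolute integrate-and-fire neuron of Karbowski and Kopell [12], [13]. Learning only after the vigilance test has been passed is the usual rule in algorithmic versions of ART [14].

Section II specifies the behavior of ART1, and Section III presents the LART1-NN. The main result is stated and proved in Section IV. Section V gives parameter values for fast learning, and Section VI contains the impossibility results. Section VII concludes.

## II. THE ART1 NEURAL NETWORK

### A. Architecture

The $F_1$ field has nodes $i=1,\dots,M$, and the $F_2$ field has nodes $j=1,\dots,N$. We identify a binary pattern with its set of nonzero components. The bottom-up traces are $z_{ij}\in[0,1]$ and the top-down traces are $w_{ji}\in[0,1]$. A critical value $\bar w\in(0,1)$ separates strong from weak top-down input, and the *template* of node $j$ is $V_j=\{i:w_{ji}>\bar w\}$.

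A pattern $I$ gives node $j$ the bottom-up input

$$O_j=\beta_j+D_2\sum_{i\in I}z_{ij}.\tag{1}$$

The standard model has $\beta_j=0$. We allow biases $\beta_j\ge0$ in order to break ties in Section V. Only the order of the $O_j$ matters, so we scale $D_2>0$ and the biases to have $\beta_j+D_2M\le1$.

Node $j$ *passes* the vigilance test if

$$|I\cap V_j|\ge\rho|I|,\tag{2}$$

where $0<\rho\le1$. Rounding $\rho$ up to the nearest fraction with denominator at most $M$ changes no test, so we assume that $\rho$ is such a fraction. A failed test then has $\rho|I|-|I\cap V_j|\ge1/M$.

### B. Operation

Let a nonzero pattern $I$ be presented during $[t_0,t_5)$. The quantities $O_j$ and $V_j$ always refer to the traces at $t_0$. List the $F_2$ nodes as $J_1,\dots,J_N$ in order of nonincreasing $O_j$. As in [2], there are two cases.

*Case 1:* Some node passes (2). The first such node, $J_\Gamma$, is said to *code* $I$.

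*Case 2:* No node passes (2). We then put $\Gamma=N$.

ART1 activates $J_1,\dots,J_\Gamma$ in turn and resets each node that fails. The $n$th step has the *margin*

$$\gamma_n=\min\Big\{O_{J_n}-O_{J_{n+1}},\ \min_{i\in I}|w_{J_ni}-\bar w|\Big\},\tag{3}$$

where the first entry is omitted if $n=N$. Note that $0\le\gamma_n<1$.

### C. Network Equations

While node $j$ learns the $F_1$ output $X$, its traces obey the equations of [1], [2]:

$$\epsilon_z\frac{dz_{ij}}{d\tau}=K\Big[LX_i(1-z_{ij})-z_{ij}\sum_{k\ne i}X_k\Big],\tag{4}$$

$$\epsilon_z\frac{dw_{ji}}{d\tau}=X_i-w_{ji}.\tag{5}$$

Here $K>0$, $L>1$, and $\tau$ is the learning time. Slow learning stops at a finite $\tau$, and fast learning is the limit $\tau\to\infty$.

The following statement specifies the behavior to be realized. Its time instances correspond to those of [2].

**Statement 1 (ART1 behavior):** There are time instances

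$$t_0\le t_1^0<t_2^1<t_3^1<t_4^1<t_1^1<t_2^2<t_3^2<t_4^2<\cdots,$$

ending with $t_2^\Gamma$ in Case 1 and with $t_4^N$ in Case 2, such that:

1. The $F_1$ output equals $I$ on $[t_1^{n-1},t_2^n]$.
2. Node $J_n$ has positive output on $(t_2^n,t_4^n)$, or on $(t_2^\Gamma,t_5)$ if it codes $I$. All $F_2$ outputs are otherwise zero.
3. The reset signal is positive exactly on the intervals $(t_3^n,t_4^n)$, and there the $F_1$ output equals $I\cap V_{J_n}$.
4. The traces of the coding node equal the solution of (4) and (5) with $X=I\cap V_{J_\Gamma}$, evaluated at a nondecreasing learning time $\tau(t)$ that is zero up to $t_2^\Gamma$. All other traces are constant.

## III. THE LATCHED ART1 NEURAL NETWORK

An exact realization of Statement 1 must address four issues:

i) Activity left over from earlier events must not affect the outcome of a decision.

ii) The competition must find the largest input, however small its lead.

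iii) Reset and learning must wait until the template has been read completely.

iv) Each step must wait until the nodes that it needs have been cleared.

We write $[u]^+=\max(u,0)$ and

$$h(u)=\min(1,[u]^+),\qquad f(u)=h(u-1),\qquad c(u)=h(u-2).$$

The signal $g=h(|I|)$ equals one when a pattern is present and zero during a rest period.

*Resolution of Issue i:* Every STM variable but one is a *latch*, that is, an additive node of the form

$$\epsilon\dot v=-v+4h(v)+P-7Q+\xi.\tag{6}$$

Here $P\in[0,1]$ is its drive and $Q\in[0,1]$ is its clearing signal. The term $\xi(t)\in[-\eta,0]$ is an arbitrary measurable disturbance, which may differ from node to node. The undisturbed network has $\eta=0$. Noise of either sign and amplitude $\eta/2$ is covered by adding the constant bias $-\eta/2$.

The resting level of a latch coincides with its threshold, and clearing pushes it below that level. Leftover activity can therefore delay a latch, but cannot fire it.

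Each $F_1$ node has two latches: $a_i$ records weak top-down input, and $b_i$ records strong top-down input. Each $F_2$ node has three: $x_j$ records activation, $\hat x_j$ records reset, and $e_j$ records elimination from the current competition. The outputs of the two fields are

$$X_i=I_i\,(1-f(a_i)),\qquad y_j=g\,c(x_j)\,(1-f(\hat x_j)),\qquad Y=h\Big(\sum_jy_j\Big).\tag{7}$$

The signals passing between them are

$$T_j=\beta_j+D_2\sum_iX_iz_{ij},\qquad U_i=\sum_jy_j(w_{ji}-\bar w).\tag{8}$$

*Resolution of Issue ii:* The competition works like an ascending auction. Let $m_j=1-f(x_j)$, which vanishes once node $j$ has been activated. A single pooling node $p$ rises toward the largest remaining input:

$$\epsilon\dot p=(1-C)\Big([-p]^++\sum_jm_j[T_j-p]^+\Big)-C(p+2)+\xi,\qquad C=h(Y+1-g).\tag{9}$$

A node is eliminated after $p$ overtakes its input. Node $j$ may be activated only when all the others have been eliminated or reset, as reported by

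$$W_j=h\Big(1-\sum_{k\ne j}(1-f(e_k))(1-c(\hat x_k))\Big).\tag{10}$$

*Resolution of Issue iii:* Completion of the template reading, and mismatch, are reported by

$$E=h\Big(1-\sum_iI_i(1-c(a_i))(1-c(b_i))\Big),\qquad \mu=h\Big(M\Big(\rho|I|-\sum_iX_i\Big)\Big).\tag{11}$$

The reset signal is $R=YE\mu$, and the learning gate is $\ell=E(1-\mu)$. The traces of node $j$ obey (4) and (5), with $d/d\tau$ replaced by $d/dt$ and the right-hand sides multiplied by $\ell y_j$.

*Resolution of Issue iv:* Three more signals report, respectively, that $F_2$ is silent, that the $F_1$ latches are clear, and that the competition is clear:

$$\begin{aligned}
S&=h\Big(1-\sum_jf(x_j)(1-c(\hat x_j))\Big),\\
G&=h\Big(1-\sum_i\big[h(a_i+1)+h(b_i+1)\big]\Big),\\
H&=h\Big(1-h(p+1)-\sum_jh(e_j+1)\Big).
\end{aligned}\tag{12}$$

Table I completes the definition of the network.

**TABLE I. Inputs to the latches**

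| Latch | Drive $P$ | Clearing signal $Q$ |
|---|---|---|
| $a_i$ | $I_i\,h(-U_i)$ | $S$ |
| $b_i$ | $I_i\,h(U_i)$ | $S$ |
| $e_j$ | $m_j\,G\,h(p-T_j)$ | $C$ |
| $x_j$ | $G\,W_j$ | $1-g$ |
| $\hat x_j$ | $y_j\,R\,H$ | $1-g$ |

The LART1-NN has the same LTM variables as the AART1-NN. It has $2M+3N+1$ STM variables, compared with $M+2N+1$.

## IV. ANALYSIS OF THE LATCHED ART1 NEURAL NETWORK

### A. Preliminaries

Assume $0\le\eta\le1/4$. Let $\mathcal B$ be the set of states in which every latch lies in $[-8,5]$, $p$ lies in $[-3,1]$, and every trace lies in $[0,1]$. On the boundary of $\mathcal B$ the vector field never points outward. The field is also Lipschitz in the state on $\mathcal B$. Hence, for a given input and disturbance, each initial state in $\mathcal B$ has a unique absolutely continuous trajectory, which stays in $\mathcal B$ for all time.

Our main result is the following.

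**Statement 2:** Let $\epsilon,\epsilon_z>0$ be arbitrary, and start the LART1-NN anywhere in $\mathcal B$. Present any finite or infinite sequence of nonzero patterns, each preceded by a rest period ($I=0$) of length at least $2\epsilon$. Then no trace changes during a rest period, and the following hold for every presentation.

(a) The network performs an initial segment of the behavior in Statement 1, whatever the margins and the length of the presentation.

(b) Suppose that $\gamma_n>0$ and $\gamma_n\ge4\eta$ for all $n\le\Gamma$, and that

$$t_5-t_0>\Theta:=\epsilon\sum_{n=1}^{\Gamma}\Big(33+5\ln\frac1{\gamma_n}\Big).\tag{13}$$

Then the network performs all of the behavior in Statement 1. In Case 1, the coding node has output one from $t_0+\Theta$ until $t_5$, and

$$t_5-t_0-\Theta\le\tau(t_5)\le t_5-t_0.$$

In the undisturbed network, (b) applies to all positive margins. If some inputs are tied, (a) holds for every admissible ordering of them, so the network waits when it reaches the tie.

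For the proof we measure time in units of $\epsilon$. The following properties are established in Appendix A. Each applies on an interval that begins at time $s$, for as long as its hypotheses hold.

- **L1:** If $P=0$ and $v(s)\le0$, then $v\le0$.
- **L2:** If $Q=0$, then $v$ is strictly increasing while in $[1,3]$, and so cannot descend through any level in this range. If also $v(s)\ge1$, then $v\ge3$ from $s+2$ on.
- **L3:** If $Q=1$, then $v\le-1$ from $s+2$ on. If $C=1$, then $p\le-1$ from $s+2$ on.
- **L4:** If $Q=0$ and $P\ge\pi$ while $v<1$, where $0<\pi\le1$ and $\pi\ge2\eta$, then $v\ge1$ at some time no later than $s+4+2\ln(1/\pi)$.
- **L5:** If $\theta\ge0$, $p(s)\le\theta$, and $T_j\le\theta$ whenever $m_j>0$, then $p\le\theta$.
- **L6:** If $C=0$ and some node has $m_j=1$ and constant input $T_j=\theta$, then $p(t)\ge\theta-4e^{-(t-s)}-\eta$.

We also use three immediate consequences of the definitions.

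- $G>0$ implies that all $a_i,b_i<0$, and hence that $X=I$.
- $H>0$ implies that $p<0$ and all $e_j<0$.
- $E>0$ implies that $a_i>2$ or $b_i>2$ for every $i\in I$.

Finally, the traces of node $j$ can change only while $y_j>0$. As long as they have their initial values, $T_j\le O_j$, with equality whenever $G>0$.

### B. Proof of Statement 2

During a rest period all $y_j=0$, so no trace changes. Moreover $C=1-g=1$. By L3, the variables $x_j$, $\hat x_j$, $e_j$, and $p$ are all at most $-1$ when the next pattern arrives.

Fix a presentation, and relabel the $F_2$ nodes so that $J_n=n$. Throughout the presentation $g=1$, so the latches $x_j$ and $\hat x_j$ have $Q=0$.

We divide the presentation into stages. Stage 1 begins at $s_1=t_0$. Stage $n$ ends, and stage $n+1$ begins, at the first time $s_{n+1}$ at which $\hat x_n=2$. If there is no such time, stage $n$ lasts until $t_5$. We prove by induction that the following hold at $s_n$:

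- **H1:** $x_k\ge2$ and $\hat x_k\ge2$ for $k<n$.
- **H2:** $x_k\le0$ and $\hat x_k\le0$ for $k\ge n$, and all traces have their values from $t_0$.
- **H3:** $e_n\le0$ and $p\le O_n$.

They hold at $s_1$. Assume that they hold at $s_n$. By L2, H1 persists until $t_5$. Thus $y_k=m_k=0$ for $k<n$ during the rest of the presentation.

*The Time Interval After $s_n$:* We first show that $x_k\le0$ and $\hat x_k\le0$ for all $k>n$ throughout stage $n$.

Consider the stage up to the first time, if any, at which some $x_k$ with $k>n$ reaches one. On this interval $y_k=0$ for $k>n$, so $T_k\le O_k\le O_n$. If $m_n>0$ at some time, then by L2 we have had $x_n<2$ since $s_n$. The traces of node $n$ are then unchanged, and $T_n\le O_n$. Property L5 now gives $p\le O_n$.

Whenever $m_nG>0$ we have $T_n=O_n\ge p$. The drive of $e_n$ is therefore zero, and $e_n\le0$ by L1. Since also $\hat x_n\le2$, equation (10) gives $W_k=0$ for $k>n$. By L1, $x_k\le0$ for $k>n$, so the level one is never reached. Hence $y_k=0$ throughout the stage, and L1 gives $\hat x_k\le0$.

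Only node $n$ can therefore have positive output in stage $n$. Let $t_2^n$ be the first time at which $x_n=2$. Until then all $F_2$ outputs vanish, so $R=0$, no trace changes, and $\hat x_n\le0$.

Suppose that $t_2^n$ occurs. By L1, the drive of $x_n$ was positive at some time $t_1^{n-1}\in[s_n,t_2^n)$. At that time $G>0$, so all $a_i,b_i<0$. Their drives vanish until $t_2^n$. Thus $a_i,b_i\le0$ and $X=I$ on $[t_1^{n-1},t_2^n]$.

*The Time Interval After $t_2^n$:* For the rest of the stage, $x_n>2$ and $\hat x_n<2$. Therefore

$$y_n>0,\qquad S=0,\qquad U_i=y_n(w_{ni}-\bar w).$$

Let $i\in I\cap V_n$. Until $a_i$ first reaches one, we have $X_i=1$, so $w_{ni}$ is nondecreasing by (5). The drive of $a_i$ is then zero, and $a_i\le0$ by L1. Hence $a_i$ never reaches one, and these conclusions hold until the stage ends.

Let $i\in I\setminus V_n$. Until $b_i$ first reaches two, $\ell>0$ implies $E>0$, which forces $a_i>2$ and $X_i=0$. Thus $w_{ni}$ is nonincreasing, the drive of $b_i$ is zero, and $b_i\le0$ by L1. Again these conclusions hold until the stage ends.

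Together the two arguments give

$$E>0\quad\Longrightarrow\quad X=I\cap V_n.\tag{14}$$

When $E>0$, it follows that $\mu=0$ if node $n$ passes (2), and $\mu=1$ if it fails. Since $S=0$, L2 shows that $E$ is nondecreasing on this part of the stage. Also $E=0$ at $t_2^n$ and for a short time afterward, because all $a_i,b_i\le0$ at $t_2^n$.

If node $n$ passes, then $R=0$ throughout the stage. By L1, $\hat x_n\le0$, and the stage lasts until $t_5$. By (14), the traces of node $n$ obey (4) and (5) with the fixed pattern $X=I\cap V_n$, at speed $\ell y_n$. By uniqueness, they equal the solution of those equations at

$$\tau(t)=\int_{t_0}^t\ell\,y_n\,dt'.\tag{15}$$

If node $n$ fails, then $\ell y_n=0$ throughout the stage, and no trace changes. Let $t_3^n>t_2^n$ be the time, if any, after which $E$ is positive. From then until the stage ends, $R>0$ and $X=I\cap V_n$.

*The Time Interval After $t_3^n$:* Suppose that the stage ends at $t_4^n:=s_{n+1}<t_5$. By L1, the drive $y_nRH$ of $\hat x_n$ was positive at some time $t'\in(t_3^n,t_4^n)$. If $n=N$, then L2 keeps all $F_2$ outputs at zero from $t_4^N$ until $t_5$, and the search is over.

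Let $n<N$. At $t'$ we have $x_n>2$, $p<0$, and $e_{n+1}<0$. On $[t',t_4^n]$ we have $m_k=0$ for $k\le n$, and $T_k\le O_{n+1}$ for $k>n$. Hence $p\le O_{n+1}$ by L5. Since $T_{n+1}=O_{n+1}$ whenever $G>0$, the drive of $e_{n+1}$ vanishes, and $e_{n+1}\le0$ by L1.

This proves H3 at $s_{n+1}$, and H1 and H2 follow from what was shown above. At $t_4^n$ we have $X=I\cap V_n\ne I$, so $G=0$. Thus $t_1^n>t_4^n$ whenever $t_1^n$ occurs. This completes the induction and proves (a).

*The Length of a Stage:* Let $n\le\Gamma$, and put $\gamma=\gamma_n$ and $\lambda=\ln(1/\gamma)$. We assume $\eta\le\gamma/4$ and measure time from $s_n$. All bounds below apply as long as the pattern is present.

While $x_n<1$, we have $C=0$ and $m_k=1$ for $k\ge n$, and the following occur in turn.

1. From time $2$, $\hat x_k\ge3$ for all $k<n$ by L2. Hence $S=1$.
2. From time $4$, all $a_i,b_i\le-1$ by L3. Hence $G=1$, and $T_k=O_k$ for $k\ge n$.
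3. From time $4+\ln(16/\gamma)\le7+\lambda$, L6 gives $p\ge O_n-\gamma/2$. Every $e_k$ with $k>n$ then has drive at least $\gamma/2\ge2\eta$.
4. From time $15+3\lambda$, these latches are at least $3$, by L4 and L2. Hence $W_n=1$, and $x_n$ has drive one.

By L4, $x_n$ reaches one by time $19+3\lambda$. By L2, $x_n\ge3$ from time $21+3\lambda$.

From that time, and while $\hat x_n<1$, we have $y_n=Y=C=1$ and $S=0$. By L3, $H=1$ two time units later. We showed above that, for $i\in I$, the trace $w_{ni}$ can only move away from $\bar w$. Hence one of $a_i$ and $b_i$ has drive at least $\gamma$. By L4 and L2, this latch is at least $3$ from time $27+5\lambda$, and then $E=1$.

If node $n$ passes, $\hat x_n$ remains nonpositive, so $\ell=y_n=1$ from time $27+5\lambda$ until $t_5$. If it fails, $\hat x_n$ has drive one from that time until it reaches one. By L4 and L2, the stage then ends by time $33+5\lambda$.

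Summing over $n\le\Gamma$ and using (15) proves (b). ∎

## V. PARAMETER CHOICES

Statement 2 places no constraint on the ratio $\epsilon/\epsilon_z$. For fast learning, the conditions on the margins can also be met in advance, for all input sequences at once.

Consider the usual fast learning algorithm. Initially $w_{ji}=1$ and $z_{ij}=z_0$, where $0<z_0<L/(L-1+M)$. There are no biases, and ties are broken in favor of the smallest index. When node $j$ codes $I$, with $X=I\cap V_j$, its traces are replaced by

$$w_{ji}=X_i,\qquad z_{ij}=\frac{LX_i}{L-1+|X|}.\tag{16}$$

Take $D_2=1/(2M)$. Every bottom-up input of this algorithm has one of the forms

$$D_2qz_0\qquad\text{or}\qquad \frac{D_2qL}{L-1+r},$$

with integers $0\le q\le r\le M$ and $r\ge1$. These numbers lie in $[0,1/2]$. Let $\Delta$ be the smallest positive difference between two of them, and set

$$\beta_j=\frac{(N-j)\Delta}{N},\qquad \gamma_*=\frac12\min\Big\{\frac\Delta N,\ \bar w,\ 1-\bar w\Big\}.$$

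**Statement 3:** In the setting of Statement 2, use these biases and initial traces, and let $\eta\le\gamma_*/4$. Hold each pattern for at least

$$T_*=\epsilon N\Big(33+5\ln\frac1{\gamma_*}\Big)+\epsilon_z\max\Big\{1,\frac1K\Big\}\ln\frac1{\gamma_*}.\tag{17}$$

Then, on every finite or infinite sequence of nonzero patterns, the LART1-NN makes the same activations, resets, and category assignments as the fast learning algorithm. After each presentation it has the same templates, and each of its traces is within $\gamma_*$ of the algorithm's value.

*Proof:* Suppose that all traces are within $\gamma_*$ of the algorithm's values when a pattern arrives. The templates then agree, and $|w_{ji}-\bar w|\ge\gamma_*$.

Adding the biases to the algorithm's inputs arranges them in the algorithm's search order, with gaps of at least $\Delta/N\ge2\gamma_*$. Each input of the network differs from the corresponding biased value by at most $D_2M\gamma_*=\gamma_*/2$. The network therefore has the same order, and all its margins are at least $\gamma_*$.

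By Statement 2, the two searches agree. In Case 2 no trace changes. In Case 1 the learning time is at least the second term of (17). Since $|X|\ge1$, equations (4) and (5) converge to (16) at rate at least $\min\{1,K\}/\epsilon_z$, from a distance of at most one. The traces of the coding node thus end within $\gamma_*$ of (16), and the other traces are unchanged. The claim follows by induction. ∎

For $L=2$ and $z_0=1/(M+1)$, we have $\Delta\ge1/[2M(M+1)^2]$. With $K$ and $\bar w$ fixed, this gives $T_*=O((\epsilon N+\epsilon_z)\log(2MN))$.

As an example, take these values with $M=N=4$, $K=1$, and $\bar w=1/2$. Then $\Delta=1/120$ and $\gamma_*=1/960$. Presentations of length $270\epsilon+7\epsilon_z$ and rests of length $2\epsilon$ suffice for every input sequence.

## VI. LIMITS OF EXACT REALIZATION

We first show that Statement 2 cannot be obtained by tuning the AART1-NN. In that network the $F_1$ outputs $X_i$ and the reset output $f_r$ are binary, and the $F_2$ field obeys

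$$\epsilon_2\dot x_j=-x_j+(1-A_2x_j)\big(gf_2(x_j)+T_j\big)-(B_2+C_2x_j)\Big(\sum_{k\ne j}f_2(x_k)+\hat f_2(\hat x_j)\Big),\tag{18}$$

$$\epsilon_2\dot{\hat x}_j=-(1-g)\hat x_j+gf_rf_2(x_j).\tag{19}$$

Here $T_j=D_2\sum_iX_iz_{ij}$, the functions $f_2$ and $\hat f_2$ are unit steps with thresholds $\delta_2$ and $\hat\delta_2$, and all constants are positive. The right-hand sides of (4) and (5) are multiplied by $f_2(x_j)$.

We say that a run of the AART1-NN *follows the search* if the events listed in [2, Statement 2] occur as ART1 prescribes. In particular:

- $F_1$ nodes outside $I$ stay off. Nodes inside $I$, once on, switch off only if they are outside the active template, and they then stay off until that category is deactivated.
- The reset output first turns on after a mismatch has appeared.
- Node $j$ is reset by $\hat x_j$ rising above $\hat\delta_2$.

**Statement 4:** Fix any parameters of the AART1-NN, and start with all activities zero.

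(a) Present a Case 2 pattern $I$ a total of $k$ times, each followed by a rest of length at least $s>0$. If the search is followed each time, then every trace $w_{ji}$ with $i\notin I$ is multiplied by a factor of at most

$$\exp\big[-k\,\epsilon_2\hat\delta_2(1-e^{-s/\epsilon_2})/\epsilon_z\big].$$

Every template component outside $I$ is thus eventually erased, whereas ART1 changes nothing.

(b) Let $M=2$, $N=3$, $\rho=1$, $I=\{1,2\}$, and $V_1=\{1\}$. Let

$$(z_{12},z_{22})=(\alpha',\alpha+d),\qquad (z_{13},z_{23})=(\alpha,\alpha'),\qquad 0\le\alpha'<\alpha<1.$$

Assume that $O_1>O_2$, and that $O_3$ is large enough to activate a node, meaning $O_3/(1+A_2O_3)>\delta_2$. For all sufficiently small $d>0$ we have $O_1>O_2>O_3$, but the network does not follow the search.

The proof is in Appendix B. Part (a) shows that a small ratio of time scales only postpones the loss of templates. Part (b) shows that some gap condition such as CON14 is necessary for the AART1-NN.

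We next show that the role of the margins in Statement 2(b) is inherent. The argument is a quantitative form of the one in [10], [11].

**Statement 5:** Let $N\ge2$ and $\beta_j=0$. Consider any system of differential equations whose state includes the LTM traces. Suppose that, in the maximum norm on a forward invariant set, its vector field is $\Lambda$-Lipschitz and its outputs $y_j\ge0$ are $\Lambda'$-Lipschitz. Start it in this set from a fixed STM state and arbitrary traces. Suppose that, whenever the margins are positive, nodes outside $J_1,\dots,J_\Gamma$ have zero output at all times.

Then, for all small $\gamma>0$, there are a pattern and traces with smallest margin $\gamma$ for which the output of the coding node cannot reach one before time

$$\frac1\Lambda\ln\frac{D_2}{\Lambda'\gamma}.$$

There are also a pattern and traces with zero margin for which the coding node is never activated. In both assertions, the margin may be of either of the two kinds in (3).

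The proof is in Appendix C. For a network of fixed size, the dependence of (13) on the smallest margin is therefore optimal up to a constant factor.

## VII. CONCLUSIONS

We have given a Lipschitz dynamical system whose search order and LTM trajectories agree exactly with those of ART1, on sequences of any length whose patterns are separated by rest periods. The time-scale separation, the input gap, and the exact initialization used in [2] are not needed. Completion of a search requires positive margins and takes a time logarithmic in their reciprocals. Neither requirement can be removed for Lipschitz networks in general. In fast learning, fixed biases make the margins uniformly positive.

The guarantees concern a modified network, as Statement 4 shows that they must. They allow small disturbances in the STM equations, but they assume that the static signals and the LTM equations are implemented exactly. We have not shown that the dependence of the search time on the number of resets is optimal.

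## APPENDIX A

In this appendix we prove L1–L6, with $\epsilon=1$ and $\eta\le1/4$.

*L1:* If $P=0$, then $\dot v\le-v+4h(v)$. The right-hand side is Lipschitz and vanishes at zero, so the comparison principle applies.

*L2:* If $Q=0$ and $v\ge1$, then $\dot v\ge15/4-v$. This is at least $3/4$ on $[1,3]$. Starting from $v(s)\ge1$, we get $v(t)\ge15/4-(11/4)e^{-(t-s)}$, which exceeds $3$ for $t\ge s+2$.

*L3:* If $Q=1$, then $\dot v\le-v-2$. Since $v(s)\le5$, we get $v(t)\le-2+7e^{-(t-s)}$, and $e^2>7$. If $C=1$, the same differential inequality holds for $p$.

*L4:* For $v\le1$ we have $-v+4h(v)\ge|v|$, so $\dot v\ge|v|+\pi/2$. The time needed to reach one is at most

$$\int_{-8}^1\frac{dv}{|v|+\pi/2}=\ln\Big(1+\frac{16}\pi\Big)+\ln\Big(1+\frac2\pi\Big)\le\ln\frac{51}{\pi^2}<4+2\ln\frac1\pi.$$

*L5:* If $p>\theta$, the first term on the right of (9) vanishes and the others are nonpositive.

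*L6:* Here $\dot p\ge\theta-p-\eta$ and $\theta-p(s)\le4$. Integration gives the bound.

## APPENDIX B

In this appendix we prove Statement 4.

*Part (a):* By (19), $\hat x_j$ is nonnegative and does not decrease during a presentation. It exceeds $\hat\delta_2$ at the end of each presentation, so it loses at least $\hat\delta_2(1-e^{-s/\epsilon_2})$ in each rest period. It starts at zero, and it grows at rate at most $f_2(x_j)/\epsilon_2$. Therefore

$$\int f_2(x_j)\,dt\ge k\,\epsilon_2\hat\delta_2(1-e^{-s/\epsilon_2}).$$

For $i\notin I$ we have $X_i=0$, so $\epsilon_z\dot w_{ji}=-f_2(x_j)w_{ji}$. Integration gives the claim.

*Part (b):* Suppose that the search is followed, so that node 2 is activated second, at $t_2^2$. Until then, nodes 2 and 3 have constant traces and receive the same inhibition $f_2(x_1)$. By (18), the difference $u=x_3-x_2$ starts at zero and satisfies

$$\epsilon_2\dot u=-\kappa(t)u+(1-A_2x_2)(T_3-T_2),$$

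where

$$1\le\kappa(t)=1+A_2T_3+C_2f_2(x_1)\le\kappa_1:=1+A_2O_3+C_2.$$

On this interval $-B_2/C_2\le x_2\le\delta_2$. The assumption on $O_3$ gives $1-A_2\delta_2>0$.

The two $F_1$ nodes initially obey the same equation, so they switch on together. The $F_1$ output is thus always $\emptyset$, $\{1\}$, or $I$. The corresponding values of $T_3-T_2$ are $0$, $D_2(\alpha-\alpha')$, and $-D_2d$.

Let $t_1^1$ be the time at which the $F_1$ output returns to $I$. The output equals $\{1\}$ on $[t_3^1,t_1^1)$. This interval has length at least $\epsilon_2\hat\delta_2$, because $\hat x_1$ must climb from zero to $\hat\delta_2$ within it.

After $t_1^1$ we have $\epsilon_2\dot x_3=O_3-(1+A_2O_3)x_3$, with $x_3\ge-B_2/C_2$. Node 3 would therefore cross its threshold within a time $t_*$ that does not depend on $d$. Hence $t_2^2-t_1^1\le t_*$.

Variation of constants now yields

$$u(t_2^2)\ge\hat\delta_2(1-A_2\delta_2)D_2(\alpha-\alpha')\,e^{-\kappa_1(\hat\delta_2+t_*/\epsilon_2)}-\Big(1+\frac{A_2B_2}{C_2}\Big)D_2d.$$

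The right-hand side is positive for small $d$. Then $x_3(t_2^2)>x_2(t_2^2)=\delta_2$, so node 3 was activated before node 2. This is a contradiction.

## APPENDIX C

In this appendix we prove Statement 5. By Gronwall's inequality, two runs whose initial states differ by $d$ have outputs that differ by at most $\Lambda'de^{\Lambda t}$ at time $t$. Take $I=\{1\}$, $z_{12}=1/2$, and $z_{1j}=0$ for $j>2$. Let all top-down traces equal one, except where stated.

First let $z_{11}=1/2+\sigma/D_2$, with $|\sigma|$ small. For $\sigma<0$, node 2 codes $I$ at once, so $y_1\equiv0$. For $\sigma>0$, node 1 codes $I$ at once, so $y_2\equiv0$. By continuity, both outputs vanish identically at $\sigma=0$. Comparing $\sigma=\gamma$ with $\sigma=0$, the coding node satisfies

$$y_1(t)\le\Lambda'(\gamma/D_2)e^{\Lambda t}.$$

Next let $z_{11}=1$ and $w_{11}=\bar w+\sigma$. For $\sigma>0$, node 1 codes $I$, so $y_2\equiv0$. By continuity, $y_2\equiv0$ at $\sigma=0$ as well. For $\sigma\le0$, node 1 fails the vigilance test and node 2 codes $I$. Comparing $\sigma=-\gamma$ with $\sigma=0$ gives

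$$y_2(t)\le\Lambda'\gamma e^{\Lambda t}.$$

Since $D_2\le1$, both examples give the stated bound.
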